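Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF THE CONVERGENCE OF IVANOV'S METHOD X

**Abstract.** Ivanov's method X minimizes $\|y-\sum_1^n\alpha_ky_k\|$, with $y_k\neq0$, by searching the boundary of a cube of edge $2\delta$ for a decrease greater than $\sigma$. Assuming, as he does, that the search finds such a decrease whenever one exists, we give a short proof that the method reaches accuracy $\varepsilon$ for all sufficiently small $\sigma$. The proof works for $\delta<\varepsilon/\min_k\|y_k\|$, a range at least $n$ times as long as the original one. It gives no numerical threshold for $\sigma$.

Let $y,y_1,\dots,y_n$ be elements of a normed space, with $y_k\ne0$. In the approximate solution of a linear equation $Ax=y$, the $y_k$ are the images under $A$ of the chosen trial elements. They may be linearly dependent, and the space need not be complete. For $P=(\alpha_1,\dots,\alpha_n)\in\mathbb R^n$ put

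$$LP=\sum_1^n\alpha_ky_k,\qquad \Delta(P)=\|y-LP\|,\qquad m=\inf_P\Delta(P). \tag{1}$$

The function $\Delta$ is convex. We write $V=L(\mathbb R^n)$ and denote by $\Gamma$ the boundary of the cube $[-\delta,\delta]^n$.

Method X of V. V. Ivanov ($^1$) starts from a point $P_1$ and two positive numbers $\delta,\sigma$. The passage from $P_j$ to $P_{j+1}$ has two parts.

1. **Choice of a direction.** The surface $P_j+\Gamma$ is searched by a procedure that is assumed able to find the least value of $\Delta$ on it. The search ends at any point $P''$ with $\Delta(P_j)-\Delta(P'')>\sigma$. If there is no such point, the method stops, and we put $P_{j+1}=P_j$.

2. **Descent in that direction.** The point $P_{j+1}$ minimizes $\Delta$ on the ray from $P_j$ through $P''$. In ($^1$) it is found by two one-dimensional routines, bracketing and halving. We use only the inequality $\Delta(P_{j+1})\le\Delta(P'')$.

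Theorem 1 of ($^1$) asserts that eventually $\Delta(P_j)-m<\varepsilon$, provided that $\sigma$ is sufficiently small and

$$\delta<\frac{\varepsilon}{C_1\sqrt n},\qquad C_1\ge\Big(\sum_1^n\|y_k\|^2\Big)^{1/2}.$$

Since $C_1\sqrt n\ge n\min_k\|y_k\|$, it is contained in the following statement.

**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<\varepsilon/\min_k\|y_k\|$. For every $P_1$ there is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$ and any admissible choice of the points $P''$,*

$$\Delta(P_j)-m<\varepsilon\qquad\text{for all } j\ge\frac{\Delta(P_1)-m}{\sigma}. \tag{2}$$

**Proof.** Choose $k$ and $Z\in\mathbb R^n$ with $\Delta(Z)+\delta\|y_k\|<m+\varepsilon$. Changing the $k$-th coordinate of $Z$ by $\pm\delta$ gives two points $Z_\pm$ at which $\Delta<m+\varepsilon$. Let $\Delta(P)\ge m+\varepsilon$. The open cube $P+(-\delta,\delta)^n$ cannot contain both $Z_+$ and $Z_-$, so the segment from $P$ to one of them meets $P+\Gamma$. At the meeting point $\Delta<\Delta(P)$, by convexity. For the residual $r=y-LP$ this says that

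$$g(r):=\|r\|-\operatorname{dist}(r,L\Gamma)=\Delta(P)-\inf_{P+\Gamma}\Delta>0. \tag{3}$$

Thus the continuous function $g$ is positive on

$$K=\{r\in y+V:\ m+\varepsilon\le\|r\|\le\Delta(P_1)\}.$$

This set is compact, because $V$ is finite-dimensional. Hence $g\ge\sigma_0$ on $K$ for some $\sigma_0>0$.

If $\sigma<\sigma_0$, each step therefore lowers $\Delta$ by more than $\sigma$ as long as $\Delta(P_j)\ge m+\varepsilon$. Since $\Delta(P_j)$ never increases and is at least $m$, (2) follows. ∎

**Remark 1.** The same proof gives the extension stated in Remark 2 of ($^1$). Let $\Delta$ be any finite convex function on $\mathbb R^n$ for which $M=\{P:\Delta(P)\le\Delta(P_1)\}$ is bounded. Let $C_1$ be a Lipschitz constant of $\Delta$ on $M$, and suppose that $C_1\delta<\varepsilon$.

We may assume that $\Delta(P_1)\ge m+\varepsilon$. Take for $Z$ a minimum point of $\Delta$ on the compact set $M$. Then $\Delta(Z_\pm)<m+\varepsilon$: otherwise $\Delta$ would equal $m+\varepsilon$ at a point of $[Z,Z_\pm]$, that point would lie in $M$, and we would get $\varepsilon\le C_1\delta$. Now repeat the proof with

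$$g(P)=\Delta(P)-\min_{P+\Gamma}\Delta,\qquad K=\{P\in M:\Delta(P)\ge m+\varepsilon\}.$$

Here $g$ is continuous because $\Delta$ is uniformly continuous on bounded sets.

An example shows that the range of $\delta$ in Theorem 1 cannot be enlarged by a factor greater than 1 independent of $n$. Let $y=0$ and let the $y_k$ be the unit vectors of $\ell_1^n$, so that $\Delta(P)=\sum|\alpha_k|$ and $m=0$. Take $P_1=(a,\dots,a)$ with $a=\delta/(n+1)$. Every point of $P_1+\Gamma$ has a coordinate equal to $a\pm\delta$, so on this surface

$$\Delta\ge\delta-a=na=\Delta(P_1).$$

For every $\sigma$ the method stops at once, with error $n\delta/(n+1)$. Thus (2) fails for $\delta=(1+1/n)\varepsilon$.

The statement in ($^1$) does not say whether the threshold for $\sigma$ may depend on the initial point. For functions of the form (1), the stronger reading is also true.

**Theorem 2.** *Under the hypotheses of Theorem 1, the number $\sigma_0$ can be chosen independently of $P_1$.*

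**Proof.** The function $g(r)=\|r\|-\operatorname{dist}(r,L\Gamma)$ is defined on the whole space and does not involve $y$. Consider the compact set

$$S=\{u\in\mathbb Ry+V:\ \|u\|=m+\varepsilon,\ \operatorname{dist}(u,V)\le m\}.$$

For $u\in S$ we have $\|u\|\ge\operatorname{dist}(u,V)+\varepsilon$, so (3) applies with $u$ in place of $y$ and $P=0$. Hence $g\ge\sigma_0$ on $S$ for some $\sigma_0>0$.

Let $r\in y+V$ and $\|r\|\ge m+\varepsilon$. Put $s=(m+\varepsilon)/\|r\|\le1$ and $u=sr$. Then $\operatorname{dist}(u,V)=sm\le m$, so $u\in S$. Since $\|r-u\|=\|r\|-\|u\|$, the triangle inequality gives $g(r)\ge g(u)\ge\sigma_0$. The proof now ends as in Theorem 1. ∎

**Remark 2.** The closest earlier argument is the outline in ($^1$); I know of no later proof of that theorem itself. The outline uses a Lipschitz estimate in all $n$ variables, selects the minimum point nearest to the current point, and bounds the decrease from below in terms of the distance between the two. To complete it, one must bound this distance uniformly in $j$ and $\sigma$, which is the role of the passage to a linearly independent subsystem of $\{y_k\}$.

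Recent analyses of minimization over solid balls also estimate the decrease through the distance to a minimum point. See Appendix A of ($^2$), Theorem 3 of ($^3$), which allows any norm, and Theorems 4.2 and 4.5 of ($^4$).

The proof of Theorem 1 above needs no minimum point, no estimate of the decrease, no bound on the coefficients and no choice of a basis. The two fixed points $Z_\pm$ replace the Lipschitz estimate and the nearest minimum point, and they also account for the larger range of $\delta$. Formula (3) shows that the available decrease depends only on the residual, so linear dependence needs no separate treatment. The price is that $\sigma_0$ is not computed. The quantitative route could supply a value, although ($^1$) states none.

The general tools used here are old. Following a segment to the boundary of the cube is Ivanov's idea. Making a pointwise decrease uniform by continuity and compactness is familiar from the convergence theories of Zangwill ($^5$) and Polak ($^6$). Compactness of a bounded set of residuals is the classical device for proving that best approximations exist. The count of steps is standard in direct search; see Lemma 2 of ($^7$). The choice of $Z_\pm$ is a one-dimensional version of the known observation that a sublevel set of a Lipschitz function contains a ball about a minimum point; see Lemma E.1 of ($^8$).

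Theorems 2 and 3 of ($^1$) concern gradient and coordinate descent for smooth functions and are not treated here.
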